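\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage{booktabs}
\usepackage[margin=1.25in]{geometry}

\newcommand{\mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\prar}{{\sffamily PRAR}}
\newcommand{\bern}{\textsf{Bern}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Breadth-First Partially Recursive\\ Acceptance Rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huber proposed partially recursive acceptance rejection as a way to draw
weighted independent sets exactly in $O(n)$ expected time when
$\lambda<1.13/(\Delta-2)$. His bound on the cost of a node omits the cost of
restarts, and fails for the depth-first order he uses. This note evaluates the
same random recursion breadth first. A short, self-contained argument then gives
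constant expected cost per node on all of Huber's range, and in fact for every
$\lambda$ below the tree uniqueness threshold. That threshold was recently
reached by more elaborate samplers. The one given here only flips a single
biased coin and applies Boolean rules.
\end{abstract}

\section{Introduction}

Breadth-first \prar{} is a reordering of the partially recursive acceptance
rejection (\prar{}) protocol of Huber~\cite{huber}. In \prar{}, a node proposes
the label 1 and recursively asks its neighbors whether the proposal can stand.
Huber settles each proposal before making the next. Here all proposals are
examined together, one level at a time, and a branch is dropped once an item
above it is settled.

The main result of~\cite{huber} (its Lemma~4) concerns independent sets with
activity $\lambda$ in a graph with $n$ nodes and maximum degree $\Delta$. Put
\begin{equation}\label{EQN:gamma}
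\gamma=\frac{\lambda}{1+\lambda}\sum_{i=0}^{\Delta-2}
\left(1-\frac{\lambda}{(1+\lambda)^\Delta}\right)^{i}.
\end{equation}
The claim is that if $\gamma<1$, and in particular if
$\lambda<1.13/(\Delta-2)$, then a stream of $\bern(\lambda/(1+\lambda))$ coins
yields the exact label of one node after $O(1)$ flips on average, and so a full
sample after $O(n)$. Section~\ref{SEC:backbone} shows that the bound for one
node is false for Huber's order of evaluation, so the algorithm has to change.

Three other approaches to linear time are relevant. The first is the Randomness
Recycler of Fill and Huber~\cite{fillhuber}, which handles
$\lambda<4/(3\Delta-4)$. The second is the recursive sampler of Anand and
Jerrum~\cite{anandjerrum}, which handles $\lambda<1/(\Delta-1)$ on general
graphs. Both have short analyses, but neither covers the range above.

The third approach corrects a local approximation recursively. It works for all
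$\lambda$ below
\[
\lambda_c=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}},
\]
the threshold above which sampling is hard~\cite{slysun}. Davies and
Tan~\cite{daviestan} approximate the messages of the tree recursion and sample
the error from a random term of a Taylor series. Their analysis combines a
contraction theorem for a potential function with Cauchy estimates. Liu, Wang,
Yin, and Zhou~\cite{lwyz} sample a residual distribution by means of coupled
trials and a Bernoulli factory for division. Both papers treat further models,
and the running time in~\cite{lwyz} is also independent of $\Delta$.

The range $\lambda<\lambda_c$ is therefore known, and the contribution of this
note is a simpler way to reach it. The algorithm computes no approximations,
has no tuning parameters, and need not know $\lambda$. The proof uses no outside
results. It consists of a term-by-term comparison of two recurrences
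(Lemma~\ref{LEM:live}) and one application of the AM--GM inequality
(Lemma~\ref{LEM:contract}). The results are these.
\begin{itemize}
\item For independent sets with $\lambda<\lambda_c$, one node takes $O(1)$
expected time and a full sample takes $O(n)$. When $\gamma<1$, the expected
number of coins per node is at most an absolute constant.
\item For the Strauss process with penalty $\alpha$, the same time bounds hold
when $(1-\alpha)(\Delta-1)\lambda/(1+\lambda)<1$.
\end{itemize}
Huber's numerical constant is not recovered, and his statements about the
general protocol and the autonormal and random cluster models are not treated.

Several ingredients are borrowed. The random recursion is Huber's; a single
level of it is the two-coin algorithm~\cite{twocoin}. Recursion~\eqref{EQN:tree}
and the decay of correlations below $\lambda_c$ are due to Weitz~\cite{weitz}.
The inequality behind Lemma~\ref{LEM:contract} is that of Chen and
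Jiang~\cite[Lemma~2.5]{chenjiang}, who trace it to~\cite{lly}. Marking a
truncated tree with two outcomes and ``undecided'' is standard for games on
random trees~\cite{holroydmartin}, and such games are linked to independent
sets in~\cite{hmm}. What appears to be new is the breadth-first sampler and the
bound on its work in Lemma~\ref{LEM:live}.

Section~\ref{SEC:models} fixes notation, Section~\ref{SEC:theory} gives the
protocol, and Section~\ref{SEC:apply} proves the two results.
Section~\ref{SEC:backbone} returns to the depth-first order.

\section{The models}
\label{SEC:models}

Throughout, $(V,E)$ has $n$ nodes and degrees at most $\Delta$, where
$\Delta\geq3$. Fix an ordering of $V$ and an activity $\lambda>0$. Write
\[
d=\Delta-1,\qquad p=\lambda/(1+\lambda).
\]
A \emph{coin} is an independent $\bern(p)$ variable. Flipping a coin and reading
an entry of an adjacency list take unit time.

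\subsection{Independent sets}

For $S\subseteq V$, give weight $\lambda^{\sum_v x(v)}$ to each
$x\in\{0,1\}^S$ in which no two adjacent nodes are labeled 1. Let $Z(S)$ be the
total weight and $\pi_S$ the normalized distribution. The target is $\pi_V$.

A \emph{site} is a pair $s=(S,v)$ with $v\in S$. If $u_1<\dots<u_m$ are the
neighbors of $v$ in $S$, the \emph{children} of $s$ are the sites
\[
s_i=(S\setminus\{v,u_1,\dots,u_{i-1}\},\,u_i),\qquad 1\leq i\leq m.
\]
Call a site \emph{inner} if it has at most $d$ children. Every child is inner,
because its neighbor $v$ has been deleted.

Let $q(s)=Z(S\setminus\{v\})/Z(S)$, the probability under $\pi_S$ that $v$ is
labeled 0. Splitting on the label of $v$ gives
$Z(S)=Z(S\setminus\{v\})+\lambda Z(S\setminus\{v,u_1,\dots,u_m\})$. The product
of the $q(s_i)$ telescopes, so
\begin{equation}\label{EQN:tree}
q(s)=\frac{1}{1+\lambda\prod_i q(s_i)}.
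\end{equation}

\subsection{Strauss process}

Here every $x\in\{0,1\}^V$ is allowed. Its weight is $\lambda^{\sum_v x(v)}$
times a factor $\alpha\in[0,1]$ for each edge with both ends labeled 1. This
model appears only in Section~\ref{SEC:strauss}.

\section{Theory}
\label{SEC:theory}

A \emph{query} at a site $s$ flips coins until it sees a 0, and makes one
\emph{proposal} for each 1. Each proposal has its own independent
\emph{subquery} at every child of $s$. A proposal is \emph{accepted} if all its
subqueries answer 0, and is \emph{rejected} otherwise. A query \emph{answers} 1
if it has an accepted proposal, and 0 otherwise. The queries and proposals,
together called \emph{items}, form a tree. It is almost surely finite, since
$S$ shrinks at each level.

The number $K$ of proposals of a query has $\prob(K=j)=(1-p)p^j$ and mean
$\lambda$. Summing the geometric series and differentiating gives, for
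$y\in[0,1]$,
\begin{equation}\label{EQN:geo}
\mean[(1-y)^K]=\frac{1}{1+\lambda y},\qquad
\mean[K(1-y)^{K-1}]=\frac{\lambda}{(1+\lambda y)^2}.
\end{equation}

\begin{lemma}\label{LEM:correct}
A query at $s$ answers 0 with probability $q(s)$.
\end{lemma}

\begin{proof}
By induction on $|S|$, the proposals are accepted independently with probability
$y=\prod_i q(s_i)$. Now apply~\eqref{EQN:geo} and~\eqref{EQN:tree}.
\end{proof}

\subsection{The breadth-first protocol}

The initial query and its proposals have depth 0. The subqueries of a depth $k$
proposal, and their proposals, have depth $k+1$. At \emph{stage} $k$, look only
at items of depth at most $k$. Leave the depth $k$ proposals unmarked, and
\emph{mark} the other items from the bottom up as follows.
\begin{itemize}
\item A query is marked 1 if some proposal is marked accepted, and is marked 0
if all its proposals are marked rejected.
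\item A proposal is marked rejected if some subquery is marked 1, and is marked
accepted if all its subqueries are marked 0.
\end{itemize}
A condition on all members of an empty set holds. Marks agree with the true
outcomes and persist at later stages. Call a depth $k$ proposal \emph{live} if
none of its ancestors is marked at stage $k$.

\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{{\tt Breadth\_First\_PRAR}\quad
{\em Input:} a site $s$\quad {\em Output:} 0 or 1}\\
\midrule
1) & Create a query at $s$, flip its coins, and mark it 0 if it has no proposals\\
2) & While this query is unmarked\\
3) & \hspace*{1em} Create the subqueries of each live proposal and flip their coins\\
4) & \hspace*{1em} Update the marks from the bottom up\\
5) & \hspace*{1em} Discard each marked item of the tree, other than its root,\\
   & \hspace*{2em} together with everything below it\\
6) & Output the mark of the query\\
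\bottomrule
\end{tabular}
\end{center}

Discarding loses nothing. A marked item directly below an unmarked one is a
rejected proposal or a query marked 0, and deleting it does not affect the rule
for its parent. So after $k$ passes through the loop, the algorithm holds
exactly the live proposals of stage $k$. It stops within $|S|$ passes, and its
output has the law in Lemma~\ref{LEM:correct}.

For a query at $s$ at stage $k$, define
\begin{align*}
a_k(s)&=\prob(\text{it is not marked }1), &
\epsilon_k(s)&=a_k(s)-b_k(s),\\
b_k(s)&=\prob(\text{it is marked }0), &
L_k(s)&=\mean[\text{number of live proposals}].
\end{align*}
Thus $\epsilon_k(s)$ is the probability that the query is unmarked. Initially
$a_0=1$, $b_0=1/(1+\lambda)$, and $L_0=\lambda$.

At stage $k+1$, each subquery of a depth 0 proposal is at its own stage $k$. The
proposal is therefore marked accepted with probability $B=\prod_i b_k(s_i)$, and
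is not marked rejected with probability $A=\prod_i a_k(s_i)$.
By~\eqref{EQN:geo},
\begin{equation}\label{EQN:ab}
a_{k+1}(s)=\frac{1}{1+\lambda B},\qquad b_{k+1}(s)=\frac{1}{1+\lambda A}.
\end{equation}
In particular $1/(1+\lambda)\leq b_k\leq a_k\leq1$. Set
\[
\delta_k=\max_{s\text{ inner}}\ \ln\frac{a_k(s)}{b_k(s)}.
\]
Then $\delta_k\leq\lambda$, and $\epsilon_k(s)\leq1-b_k(s)/a_k(s)\leq\delta_k$
for inner $s$.

The next lemma is the heart of the proof. It shows that if the $\delta_k$ are
summable, then an undecided query has only a bounded number of live proposals
on average, however large its full tree is.

\begin{lemma}\label{LEM:live}
For every inner site $s$ and every $k\geq0$,
\[
L_k(s)\leq M_k\,\epsilon_k(s),\qquad\text{where}\quad
M_k=(1+\lambda)\exp\Big(2d\sum_{j<k}\delta_j\Big).
\]
\end{lemma}

\begin{proof}
Equality holds for $k=0$. For the inductive step, consider a depth $k+1$
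proposal that lies below the $i$th subquery of a depth 0 proposal $P$. It is
live exactly when it is live for that subquery, no other subquery of $P$ is
marked 1, and no depth 0 proposal other than $P$ is marked accepted. Given $K$,
these conditions involve independent parts of the tree. Summing over $P$ and
$i$, and using~\eqref{EQN:geo} with $y=B$, gives
\begin{equation}\label{EQN:L}
L_{k+1}(s)=\frac{\lambda}{(1+\lambda B)^2}
\sum_i L_k(s_i)\prod_{j\neq i}a_k(s_j).
\end{equation}
On the other hand, \eqref{EQN:ab} gives
$\epsilon_{k+1}(s)=\lambda(A-B)/[(1+\lambda A)(1+\lambda B)]$. Expand
$A=\prod_i(b_k(s_i)+\epsilon_k(s_i))$ and drop the terms with two or more
factors $\epsilon_k$ to get
\begin{equation}\label{EQN:eps}
\epsilon_{k+1}(s)\geq\frac{\lambda}{(1+\lambda A)(1+\lambda B)}
\sum_i\epsilon_k(s_i)\prod_{j\neq i}b_k(s_j).
\end{equation}
Compare~\eqref{EQN:L} with~\eqref{EQN:eps} term by term. By induction
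$L_k(s_i)\leq M_k\epsilon_k(s_i)$. Each of the ratios
$(1+\lambda A)/(1+\lambda B)$ and $\prod_{j\neq i}a_k(s_j)/b_k(s_j)$ is at most
$A/B\leq e^{d\delta_k}$. Hence
$L_{k+1}(s)\leq M_ke^{2d\delta_k}\epsilon_{k+1}(s)=M_{k+1}\epsilon_{k+1}(s)$.
\end{proof}

\section{Applications}
\label{SEC:apply}

\subsection{Independent sets}

It remains to show that $\delta_k$ decays. Note that
$\lambda_c=d^d/(d-1)^{d+1}$.

\begin{lemma}\label{LEM:contract}
Suppose $\lambda<\lambda_c$, and let $\eta=(1-\lambda/\lambda_c)/(1+\lambda)$.
Then $\delta_{k+2}\leq(1-\eta)\delta_k$.
\end{lemma}

\begin{proof}
In the coordinates $-\ln a$ and $-\ln b$, both equations in~\eqref{EQN:ab} apply
the map
\[
f(t_1,\dots,t_m)=\ln\big(1+\lambda e^{-t_1-\dots-t_m}\big),
\]
whose partial derivatives all equal $-(1-e^{-f})$. Fix an inner site $s$, and
let $F$ apply $f$ first at each child of $s$ and then at $s$. Then $F$ sends the
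values of $-\ln a_k$ at the grandchildren of $s$ to $-\ln a_{k+2}(s)$, and does
the same for $b$. By the mean value theorem, it suffices to show
$\|\nabla F\|_1\leq1-\eta$.

At any argument of $F$, let $x$ and $x_i$ be the values of $1-e^{-f}$ at $s$ and
at $s_i$, with $x_i=0$ for $m<i\leq d$. Put $y=d\sum_i x_i$. Each $s_i$ has at
most $d$ children, so
\[
\|\nabla F\|_1\leq xy,\qquad\text{and also}\qquad
\frac{x}{1-x}=\lambda\prod_{i=1}^d(1-x_i).
\]
The $d+1$ numbers $d(1-x_1),\dots,d(1-x_d),\,y-1$ have mean $d-1$. Their product
is therefore at most $(d-1)^{d+1}$, by AM--GM if $y>1$ and trivially otherwise.
This says that $(y-1)x/(1-x)\leq\lambda/\lambda_c$. Since
$1-x\geq1/(1+\lambda)$,
\[
xy\leq x+(1-x)\lambda/\lambda_c=1-(1-x)(1-\lambda/\lambda_c)\leq1-\eta.
\qedhere
\]
\end{proof}

\begin{theorem}\label{THM:main}
Let $\lambda<\lambda_c$. At any site $(S,v)$, {\tt Breadth\_First\_PRAR} draws
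the label of $v$ exactly from its marginal under $\pi_S$. Its only randomness is
a stream of $\bern(\lambda/(1+\lambda))$ coins. On average it flips at most $C$
of them, where $C$ depends only on $\lambda/\lambda_c$, and takes
$O_{\Delta,\lambda}(1)$ time. An exact draw from $\pi_V$ takes at most $Cn$
coins and $O_{\Delta,\lambda}(n)$ time on average.
\end{theorem}

\begin{proof}
Lemma~\ref{LEM:correct} gives exactness. By Lemma~\ref{LEM:contract},
$\delta_k\leq\lambda(1-\eta)^{\lfloor k/2\rfloor}$, so
$d\sum_k\delta_k\leq\sigma:=2d\lambda/\eta$. Equation~\eqref{EQN:L} holds at
every site $s$, and the children of $s$ are inner. So Lemma~\ref{LEM:live} gives
\begin{equation}\label{EQN:decay}
L_{k+1}(s)\leq\lambda\sum_iL_k(s_i)
\leq\lambda\Delta(1+\lambda)e^{2\sigma}\delta_k.
\end{equation}
A live proposal creates at most $\Delta$ queries if it has depth 0, and at most
$d$ otherwise. Each query created flips $1+\lambda$ fresh coins on average. The
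expected number of coins is thus at most
\[
(1+\lambda)\Big(1+\Delta L_0(s)+d\sum_{k\geq1}L_k(s)\Big)
\leq(1+\lambda)\big(1+\lambda\Delta+\lambda\Delta(1+\lambda)\sigma e^{2\sigma}\big).
\]
As $\lambda\Delta<\lambda_c\Delta\leq12$, this is bounded in terms of
$\lambda/\lambda_c$ alone.

Now consider time. After $k$ passes, every unmarked item that is kept lies on
the path from the root to a live proposal, and this path has $2(k+1)$ items. The
sets $S$ need not be stored, since the $O(\Delta(k+1))$ nodes deleted since the
root can be read off the path. The next pass therefore costs
$O(\Delta^2(k+1))$ per live proposal, plus $O(1)$ per coin. The sum
$\sum_k(k+1)L_k(s)$ is $O_{\Delta,\lambda}(1)$ by~\eqref{EQN:decay}.

For a full sample, start from $S=V$ and repeatedly draw the label of a node
$v\in S$. If it is 0, delete $v$ from $S$. If it is 1, label the neighbors of
$v$ with 0 and delete them as well as $v$. In both cases the conditional law of
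the remaining labels is $\pi_S$ for the new $S$. At most $n$ calls are made.
\end{proof}

Huber's whole range lies well inside that of the theorem. Indeed,
$c=\lambda/(1+\lambda)^\Delta$ satisfies $c=p(1-p)^d\leq pe^{-pd}\leq1/(ed)$.
Using $(1-c)^i\geq1-ic$ in~\eqref{EQN:gamma} gives
$\gamma\geq pd(1-1/(2e))>4pd/5$. So $\gamma<1$ forces
\[
\lambda<\frac{5}{4d-5}\leq\frac{5/3}{\Delta-2},\qquad\text{whereas}\qquad
\lambda_c=\frac{1}{d-1}\Big(\frac{d}{d-1}\Big)^{d}>\frac{e}{\Delta-2}.
\]
Hence $\lambda/\lambda_c<0.62$ whenever $\gamma<1$ or $\lambda<1.13/(\Delta-2)$,
and there $C$ can be taken to be an absolute constant.

\begin{table}[ht]
\centering
\begin{tabular}{rccc}
\toprule
$\Delta$ & Recycler~\cite{fillhuber} & $1.13/(\Delta-2)$ & Theorem~\ref{THM:main}\\
\midrule
3 & 0.800 & 1.130 & 4.000\\
4 & 0.500 & 0.565 & 1.688\\
5 & 0.364 & 0.377 & 1.053\\
\bottomrule
\end{tabular}
\caption{Upper ends of the ranges of $\lambda$, rounded. The last column is
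$\lambda_c$, which is also attained in~\cite{daviestan,lwyz}.}
\end{table}

\subsection{Strauss process}
\label{SEC:strauss}

Let $\theta=1-\alpha$. The following is Lemma~5 of~\cite{huber}, which prints
$\alpha$ where its own argument calls for $1-\alpha$. Coins of other known means
are allowed here.

\begin{lemma}
If $d\theta p<1$, then breadth-first \prar{} samples the Strauss process exactly
in $O(n)$ expected time, with a constant depending on $\Delta,\lambda,\alpha$.
\end{lemma}

\begin{proof}
Let a site also record an activity in $[0,\lambda]$ for each node of $S$, and
let $\ell$ be the activity of $v$. The child $s_i$ now has node $u_i$ and set
$S\setminus\{v\}$, with the activities of $u_1,\dots,u_{i-1}$ multiplied by
$\alpha$. Multiplying the activity of $u_i$ by $\alpha$ as well changes the
total weight by the factor $\alpha+\theta q(s_i)$. Telescoping gives
\[
q(s)=\Big(1+\ell\prod_i(\alpha+\theta q(s_i))\Big)^{-1}.
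\]
A query now flips coins of mean $\ell/(1+\ell)$, except that each subquery is
\emph{waived} with probability $\alpha$ and then makes no proposals. As in
Lemma~\ref{LEM:correct}, the initial query answers 0 with probability $q(s)$.

Let $a_k,b_k,\epsilon_k,L_k,\delta_k$ refer to subqueries, waiver included. Then
\[
a_{k+1}(s)=\alpha+\frac{\theta}{1+\ell B},\qquad
b_{k+1}(s)=\alpha+\frac{\theta}{1+\ell A}.
\]
Also $L_0=\theta\ell=(1+\ell)\epsilon_0$, and~\eqref{EQN:L} and~\eqref{EQN:eps}
hold with $\ell$ for $\lambda$ and an extra factor $\theta$ on each right side.
So Lemma~\ref{LEM:live} is unchanged. The map $f$ becomes
$\ln[(1+r)/(1+\alpha r)]$ with $r=\ell e^{-\sum_it_i}\leq\lambda$. Its partial
derivatives have absolute value $\theta r/[(1+r)(1+\alpha r)]\leq\theta p$.
Hence $\delta_{k+1}\leq d\theta p\,\delta_k$, and the cost is bounded as in
Theorem~\ref{THM:main}. For a full sample, delete each node once it is labeled,
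and if its label is 1, multiply the activities of its neighbors by $\alpha$.
\end{proof}

\section{Connection to the backbone method}
\label{SEC:backbone}

The backbone method of~\cite{huber} evaluates the tree of
Section~\ref{SEC:theory} depth first. It settles one proposal, stopping at the
first subquery that answers 1, and flips the next coin only after a rejection.
Its output is exact by Lemma~\ref{LEM:correct}, but its cost is not bounded as
claimed.

Take $\Delta=3$ and $\lambda=1$. Then $\gamma=15/16$, and Lemma~4
of~\cite{huber} asserts that a node needs at most
$1+\lambda\Delta(\Delta-1)/(1-\gamma)=97$ coins on average. Let $T_h$ be the
expected number of coins used at the root of a complete binary tree of height
$h$, and let $q_h$ be the probability that this root answers 0. At height $h+1$,
the first coin makes a proposal with probability $1/2$. The first child is then
queried, the second is queried with probability $q_h$, and the root starts
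afresh with probability $1-q_h^2$. Therefore
\[
T_{h+1}=1+\tfrac12(1+q_h)T_h+\tfrac12(1-q_h^2)T_{h+1}.
\]
Since $q_h\leq1$,
\[
T_{h+1}=\frac{2+(1+q_h)T_h}{1+q_h^2}\geq T_h+1,
\]
so $T_h$ is unbounded. The restart term $\tfrac12(1-q_h^2)T_{h+1}$ is the one
missing from the recurrence in~\cite{huber}.

The backbone method must finish each proposal it begins, even when a later
proposal would be accepted at once and make that work irrelevant. The
breadth-first order sees the later proposal in time, and
Lemma~\ref{LEM:live} measures the saving.

\end{document}
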